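# On the Optimal Trade-off between Privacy and Utility in Inductive Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rows a differentially private inductive logic programming algorithm must disregard in order to output a hypothesis that is valid and complete for the remaining rows. For conjunctions over $n$ atoms, with $t$ rows disregarded, Zeng, Lantz, Naughton and Page proved that the privacy parameter is $\Omega(n/t)$. We show that, for a fixed failure probability, its optimal value is $(1+o(1))\,n\ln(\min\{n,t\})/t$. We also find the optimal dependence on the failure probability. We then treat arbitrary finite languages of hypotheses, propositional or first-order. For each of them, the length and the number of the maximal chains of theories determine the trade-off up to a factor logarithmic in the length, and both of our bounds are attained.

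## 1 Introduction

A logical theory learned from personal records can disclose a great deal about them, since a single record suffices to refute a clause. Differential privacy [2] limits such disclosure, so a private algorithm for inductive logic programming (ILP) must be allowed to disregard some records. In this paper, we ask how many.

Zeng, Lantz, Naughton and Page [1] formalized the question. They call a hypothesis $\delta$-useful if it is valid, complete and minimal for some subset containing a $\delta$ fraction of the rows. On a database of $m$ rows, an algorithm may thus disregard $t=(1-\delta)m$ rows. Their main theorem [1, Theorem 3], proved for conjunctions over $n$ atoms, says that an $\epsilon$-differentially private algorithm that fails with probability at most $\eta$ has

$$\epsilon\ \ge\ \frac{n\ln 2+\ln(1-\eta)}{2(t+1)}. \tag{1}$$

We know of no later improvement of (1), and of no matching algorithm.

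Bound (1) comes from counting the $2^n$ hypotheses, and we show that this count understates the cost. With $u=\min\{n,t\}$, the optimal privacy parameter is

$$\Theta\!\left(\frac{n\ln(2u)+u\ln(1/\eta)}{t}\right).$$

This exceeds (1) by a factor of order at least $\ln u$, and unlike (1) it diverges as $\eta\to0$. We also find the leading constant. For $t\ge n\ln n$ the optimum is $(1+o(1))\,n\ln(n/\eta)/t$, and this lower bound persists under approximate differential privacy with a small additive parameter.

Conjunctions are only one language, and [1] leaves the trade-off for first-order logic as future work. We treat all finite languages at once. Order the theories of all databases by inclusion. Let $h$ be the length of a longest chain, and let $Z$ be the number of maximal chains. For $\epsilon\le1$, the least number $t^*$ of rows that must be disregarded satisfies

$$\Omega\!\left(\frac{\ln Z}{1+\ln h}+h\ln\frac1\eta\right)\ \le\ \epsilon t^*\ \le\ O\!\left(\ln Z+h\ln\frac1\eta\right).$$

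Each side is attained by some languages. All of our upper bounds rest on one algorithm, whose running time is polynomial in the number of theories and hence in general exponential in $n$.

Section 2 recalls the definitions, and Section 3 restates the task in terms of sets of refuted formulas. Section 4 states the two trade-offs and proves their lower bounds. Section 5 gives the algorithm and the upper bounds, and Section 6 works out particular languages. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Inductive Logic Programming

As in the lower bound of [1], we use the non-monotonic semantics. A *row* is an interpretation, propositional or first-order, that describes one individual (see [3]). Let $\mathcal L_1$ be the set of possible rows, and let $\mathcal L_2$ be a finite set of closed formulas. A *database* $D$ is a finite multiset of rows, of size $\|D\|$. A formula is true in $D$ if it is true in every row of $D$. A *hypothesis* is a subset of $\mathcal L_2$, read as a conjunction.

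**Definition 1.** *(Correct hypothesis): A hypothesis $H$ is correct for $D$ if it has the following properties.*

1. *Validity: every member of $H$ is true in $D$.*
2. *Completeness: $H$ entails every member of $\mathcal L_2$ that is true in $D$.*
3. *Minimality: no proper subset of $H$ has the first two properties.*

In the *conjunctive language*, $\mathcal L_2$ consists of $n$ atoms and $\mathcal L_1$ consists of all truth assignments. This is the language used to prove (1).

### 2.2 Differential Privacy

Two databases are *neighbors* if one is obtained from the other by adding a row. Since $\delta$ is reserved for utility, we write $\gamma$ for the additive privacy parameter.

**Definition 2.** *(Differential privacy [2, 4]): An algorithm $f$ is $(\epsilon,\gamma)$-differentially private if, for all neighbors $D,D'$ and all sets $E$ of outputs,*

$$\Pr(f(D)\in E)\le e^\epsilon\Pr(f(D')\in E)+\gamma .$$

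*When $\gamma=0$, it is $\epsilon$-differentially private.*

Suppose $D'$ is obtained from $D$ by $c$ insertions or deletions. Iterating Definition 2 and using $e^\epsilon-1\ge\epsilon$ gives

$$\Pr(f(D)\in E)\le e^{\epsilon c}\big(\Pr(f(D')\in E)+\gamma/\epsilon\big). \tag{2}$$

We use three more standard facts [4]. Post-processing preserves privacy. Privacy parameters add under adaptive composition. Adding independent Laplace noise of scale $1/\epsilon$ to the counts of disjoint classes of rows is $\epsilon$-differentially private.

## 3 Problem Formulation

It is convenient to describe a theory by the formulas that it leaves out. For a row $x$, let $V(x)$ be the set of formulas in $\mathcal L_2$ that are false in $x$, and put

$$V(D)=\bigcup_{x\in D}V(x),\qquad \mathcal V=\{V(D): D\text{ a database}\}.$$

The family $\mathcal V$ is finite, contains $\emptyset$, and is closed under unions. For the conjunctive language, it consists of all sets of atoms.

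A hypothesis $H$ is valid and complete for $D$ exactly when $\{g\in\mathcal L_2: H\not\models g\}=V(D)$. Conversely, for $C\in\mathcal V$, fix a minimal subset of $\mathcal L_2\setminus C$ that entails all of $\mathcal L_2\setminus C$. This hypothesis is correct for every $D$ with $V(D)=C$.

Neither translation looks at the data. We may therefore regard an ILP algorithm as producing a set $C\subseteq\mathcal L_2$, which is correct for $D$ if $C=V(D)$.

## 4 Trade-off between Privacy and Utility

### 4.1 The Utility Model

**Definition 3.** *($\delta$-usefulness [1]): An output is $\delta$-useful for $D$ if it is correct for some $D'\subseteq D$ with $\|D'\|\ge\delta\|D\|$.*

**Definition 4.** *($(\delta,\eta)$-approximation): An algorithm is $(\delta,\eta)$-approximate from size $m$ if, on every database with at least $m$ rows, its output is $\delta$-useful with probability at least $1-\eta$.*

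The definition in [1] quantifies over all databases and so implies Definition 4 for every $m$. We make the size explicit because the trade-off depends on it. Remark 1 treats the still weaker requirement of usefulness at size exactly $m$.

For general languages, it is simpler to count the disregarded rows directly.

**Definition 5.** *(Loss): An output is $t$-correct for $D$ if it is correct for some $D'\subseteq D$ with $\|D\|-\|D'\|\le t$. An algorithm has loss $(t,\eta)$ if, on every database, its output is $t$-correct with probability at least $1-\eta$.*

An algorithm with loss $((1-\delta)m,\eta)$ is $(\delta,\eta)$-approximate from size $m$.

### 4.2 The Optimal Privacy Parameter for Conjunctions

**Theorem 1.** *Consider the conjunctive language on $n\ge2$ atoms. Let $1/2\le\delta<1$, $0<\eta\le1/4$, $t=(1-\delta)m\ge1$ and $u=\min\{n,t\}$. Let $\epsilon^*$ be the infimum of those $\epsilon$ for which some $\epsilon$-differentially private algorithm is $(\delta,\eta)$-approximate from size $m$.*

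*(a) With absolute implied constants,*
$$\epsilon^*=\Theta\!\left(\frac{n\ln(2u)+u\ln(1/\eta)}{t}\right).$$

*(b) If $\eta$ is fixed and $u\to\infty$, then $\epsilon^*=(1+o(1))\,\dfrac{n\ln u}{t}$.*

*(c) If $n\to\infty$ and $t\ge n\ln n$, then $\epsilon^*=(1+o(1))\,\dfrac{n\ln(n/\eta)}{t}$, uniformly in $\eta$. This lower bound also holds for $(\epsilon,\gamma)$-differentially private algorithms with $\gamma\le\epsilon\eta/n$.*

We prove the lower bounds here and the upper bounds in Section 5.3. The proof of (1) changes about $t$ rows at once. We instead divide the data into many small groups and delete a single group. A useful output must retain many of the groups, and it can rarely guess a group that has been deleted.

**Lemma 1.** *In the setting of Theorem 1, let $f$ be $(\epsilon,\gamma)$-differentially private and $(\delta,\eta)$-approximate from size $m$. Let $s,k,r,c$ be positive integers with*
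$$ks\le n,\qquad r\le\lceil k/2\rceil,\qquad (k-r+\tfrac12)c>t,$$
*and put $K=\binom{n-(k-1)s}{s}$. Then*
$$\frac{r(1-\eta)}{k}\ \le\ e^{\epsilon c}\left(\frac\eta K+\frac\gamma\epsilon\right).$$

*Proof.* Call a set of $s$ atoms a *block*, and call a set of $j$ pairwise disjoint blocks a *$j$-family*. For a family $S$, let $D_S$ contain, for each $A\in S$, $c$ copies of the row $x$ with $V(x)=A$. Pad $D_S$ with $\max\{0,m-(k-1)c\}$ copies of the all-true row. If $|S|\in\{k-1,k\}$, then $\|D_S\|\ge m$.

For a $(k-1)$-family $S'$ and a block $A$ disjoint from $\bigcup S'$, define
$$E(S',A)=\Big\{C:\ C\setminus\bigcup S'=A\Big\}.$$
For fixed $S'$, these $K$ events are disjoint. None of them contains a useful output for $D_{S'}$, because every useful output is a subset of $\bigcup S'$. Hence
$$\sum_A\Pr\big(f(D_{S'})\in E(S',A)\big)\le\eta. \tag{3}$$

Now let $S$ be a $k$-family. Then $\|D_S\|=\max\{m+c,kc\}$, so a useful output disregards at most
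$$\max\{t+c/2,\ kc/2\}<(k-r+1)c$$
rows. It is therefore the union of at least $r$ blocks of $S$, and it lies in $E(S\setminus\{A\},A)$ for each such block $A$. Hence
$$\sum_{A\in S}\Pr\big(f(D_S)\in E(S\setminus\{A\},A)\big)\ge r(1-\eta). \tag{4}$$

Choose the pair $(S',A)$ uniformly at random, and let $S=S'\cup\{A\}$. Given $S'$, the block $A$ is uniform over $K$ choices. Given $S$, it is uniform over $k$ choices. The databases $D_S$ and $D_{S'}$ differ in $c$ rows. Apply (2) to $E(S',A)$, take expectations, and use (3) and (4). ∎

*Proof of the lower bounds in Theorem 1.* For (a), take $\gamma=0$ and
$$k=\lceil u/3\rceil,\quad r=\lceil k/2\rceil,\quad s=\lfloor n/(2k)\rfloor,\quad c=\lfloor 2t/k\rfloor+1 .$$
We have $2k\le n$ and $k\le t$, so $s\ge n/(4k)$ and $c\le3t/k$. Lemma 1 applies because $k-r+\frac12\ge k/2$. Since $\binom as\ge(a/s)^s$ and $n\ge2ks$, we have $K\ge(k+1)^s$. Thus
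$$3\epsilon t\ \ge\ \epsilon ck\ \ge\ \frac n4\ln(k+1)+k\ln\frac{3}{8\eta}.$$
As $k\ge\max\{1,u/3\}$ and $\eta\le1/4$, the right side is $\Omega(n\ln(2u)+u\ln(1/\eta))$.

For (b) and (c), put $q=\ln u$ and take
$$s=\lceil qn/t\rceil,\quad k=\lfloor(1-1/q)\,n/s\rfloor,\quad r=\lceil k/q\rceil,\quad c=\lceil t/(k-r)\rceil .$$
Either $s=1$ or $s\le2qn/t$, so $n/s\ge u/(2q)\to\infty$. Hence both $k$ and $k-r$ are $(1-o(1))\,n/s$, and Lemma 1 applies for large $u$. Since $t/(k-r)\ge ts/n\ge q$, we have $c=(1+o(1))\,ts/n$. Moreover,
$$K\ge\Big(\frac{n}{qs}\Big)^s\ge\Big(\frac{u}{2q^2}\Big)^s .$$

In (b), $\gamma=0$. In (c), $u=n$ and $s=1$, so $K\le n$ and $\gamma/\epsilon\le\eta/K$. In both cases Lemma 1 gives
$$\epsilon c\ \ge\ s\ln\frac{u}{2q^2}+\ln\frac{3}{8q\eta}\ \ge\ (1-o(1))\,s\ln u+\ln\frac1\eta .$$
Dividing by $c$ proves both lower bounds. ∎

*Remark 1.* Suppose usefulness is required only on databases of exactly $m$ rows. If $kc\le m$, we may pad both $D_S$ and $D_{S'}$ to size $m$. They then differ by $2c$ insertions and deletions, so Lemma 1 holds with $e^{2\epsilon c}$ in place of $e^{\epsilon c}$. In (b) and (c) we have $kc=(1+o(1))t\le m$, and in (a) we have $kc\le3t\le m$ if $\delta\ge2/3$. In these cases the lower bounds lose only a factor of two, the same factor that appears in (1).

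### 4.3 A Lower Bound for Every Language

The *height* $h$ of a language is the largest number of strict inclusions in a chain of $\mathcal V$. Let $Z$ be the number of maximal chains of $\mathcal V$. Let $t^*$ be the least integer $t\ge0$ for which some $\epsilon$-differentially private algorithm has loss $(t,\eta)$.

**Theorem 2.** *For every finite language with $h\ge1$, every $0<\epsilon\le1$ and every $0<\eta\le1/4$,*
$$\max\left\{\frac{\ln Z}{67(1+\ln h)},\ \frac h{30}\ln\frac1\eta\right\}\ \le\ \epsilon t^*\ \le\ 4\left(\ln Z+h\ln\frac4\eta\right).$$

The upper bound is proved in Section 5.3. For the rest of this section, $f$ is an $\epsilon$-differentially private algorithm with loss $(t,\eta)$, where $\epsilon\le1$ and $\eta\le1/4$.

A *row chain* of length $k$ is a chain $\emptyset=C_0\subsetneq\dots\subsetneq C_k$ in which each $C_i$ equals $C_{i-1}\cup V(x_i)$ for some row $x_i$. Every maximal chain is a row chain. Indeed, there is a row $x$ with $V(x)\subseteq C_i$ and $V(x)\not\subseteq C_{i-1}$, and maximality forces $C_{i-1}\cup V(x)=C_i$.

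**Lemma 2.** $\epsilon t\ge\frac h{30}\ln(1/\eta)$.

*Proof.* Take a row chain of length $h$, with rows $x_1,\dots,x_h$, and pick $g_i\in C_i\setminus C_{i-1}$. For $C\subseteq\mathcal L_2$, let $\operatorname{top}(C)$ be the largest $i$ with $g_i\in C$, or $0$ if there is none. For every nonempty set $I$ of indices,
$$\operatorname{top}\Big(\bigcup_{i\in I}V(x_i)\Big)=\max I .$$

Put $k=\lceil h/2\rceil$ and $c=\lfloor t/k\rfloor+1$. For $S\subseteq\{1,\dots,h\}$, let $D_S$ contain $c$ copies of $x_i$ for each $i\in S$. Every $t$-correct output $C$ for $D_S$ has $\operatorname{top}(C)\in S\cup\{0\}$. If $|S|=k$, then $\|D_S\|>t$, and so $\operatorname{top}(C)\in S$.

Choose uniformly a pair $(S',i)$ with $|S'|=k-1$ and $i\notin S'$. Apply (2) to $D_{S'\cup\{i\}}$, $D_{S'}$ and the event $\operatorname{top}(C)=i$. Averaging as in Lemma 1 gives
$$\frac{1-\eta}{k}\le e^{\epsilon c}\frac{\eta}{h-k+1}.$$
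Since $h-k+1\ge k$ and $\epsilon c\le2\epsilon t/h+1$, we get
$$\frac{2\epsilon t}{h}\ \ge\ \ln\frac1\eta-1-\ln\frac43\ \ge\ \frac1{15}\ln\frac1\eta .$$
The last step uses $\ln(1/\eta)\ge\ln4$. ∎

The next lemma is the main step. It uses the private algorithm to describe a row chain by a shorter row chain and a small amount of extra information. Many sequences of rows can generate the same chain, and deleting a row changes all later members of the chain. We handle both difficulties by counting sequences with suitable weights.

**Lemma 3.** *Let $Z_k$ be the number of row chains of length $k$, with $Z_0=1$. For every $k\ge1$,*
$$Z_k\ \le\ \frac{k^2}{1-\eta}\,e^{\epsilon(t/k+1)}\,Z_{k-1}.$$

*Proof.* Keep one row for each value of $V(x)$, and call the resulting finite set $X$. For $P\in\mathcal V$ and $x\in X$, let
$$M(P,x)=\big|\{x'\in X:\ P\cup V(x')=P\cup V(x)\}\big|\ \ge1 .$$
Two sets that agree after a union with $P$ also agree after a union with any superset of $P$. Hence $M(P,x)$ is nondecreasing in $P$.

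For $\mathbf x=(x_1,\dots,x_k)\in X^k$, write $C_i(\mathbf x)=V(x_1)\cup\dots\cup V(x_i)$, with $C_0(\mathbf x)=\emptyset$. Call $\mathbf x$ *ascending* if these sets strictly increase, and give it the weight
$$\operatorname{wt}(\mathbf x)=\prod_{i=1}^k\frac1{M(C_{i-1}(\mathbf x),x_i)} .$$
The sequences that generate a given row chain form a product set, and their weights sum to one. So the ascending sequences of length $k$ have total weight $Z_k$.

Let $\mathbf y$ be obtained from an ascending $\mathbf x$ by deleting $x_i$. For every remaining row, the union of the sets preceding it can only shrink. Therefore $\mathbf y$ is ascending, and by the monotonicity of $M$,
$$\operatorname{wt}(\mathbf x)\le\frac{\operatorname{wt}(\mathbf y)}{M(C_{i-1}(\mathbf x),x_i)} . \tag{5}$$

We now let $f$ choose which row to delete. Put $c=\lfloor t/k\rfloor+1$, and let $D_{\mathbf x}$ contain $c$ copies of each row of $\mathbf x$. Since $kc>t$, a $t$-correct output has the form $C=\bigcup_{j\in I}V(x_j)$ with $I\ne\emptyset$. For $i=\max I$, it satisfies $C\cup C_{i-1}(\mathbf x)=C_i(\mathbf x)$. Hence there is an index $i$ with
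$$\Pr\big(f(D_{\mathbf x})\cup C_{i-1}(\mathbf x)=C_i(\mathbf x)\big)\ge\frac{1-\eta}{k}.$$
Fix one such $i$, delete $x_i$ to obtain $\mathbf y$, and assign $\mathbf x$ to the pair $(\mathbf y,i)$. The set $P=C_{i-1}(\mathbf x)=C_{i-1}(\mathbf y)$ depends only on this pair. With $D_{\mathbf y}$ defined using the same $c$, inequality (2) gives
$$\Pr\big(f(D_{\mathbf y})\cup P=C_i(\mathbf x)\big)\ge\frac{1-\eta}{k}\,e^{-\epsilon c}.$$

The distribution of $f(D_{\mathbf y})\cup P$ also depends only on $(\mathbf y,i)$. So among the sequences assigned to this pair, $C_i(\mathbf x)$ takes at most $ke^{\epsilon c}/(1-\eta)$ values. For each value, there are at most $M(P,x_i)$ choices of $x_i$, and by (5) the corresponding sequences have total weight at most $\operatorname{wt}(\mathbf y)$. Summing over the $k$ indices $i$ and all ascending $\mathbf y$ of length $k-1$ gives
$$Z_k\le\frac{k^2e^{\epsilon c}}{1-\eta}\,Z_{k-1}.$$
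The lemma follows because $c\le t/k+1$. ∎

*Proof of the lower bound in Theorem 2.* Lemma 2 gives the second term, and it implies $h\le22\epsilon t$. For $k\le h$, iterating Lemma 3 gives
$$\ln Z_k\le\epsilon t\,(1+\ln h)+h\Big(2\ln h+1+\ln\frac43\Big).$$
Since $Z\le Z_1+\dots+Z_h$, we conclude that
$$\ln Z\le(1+\ln h)(\epsilon t+3h)\le67(1+\ln h)\,\epsilon t .\qquad∎$$

*Remark 2.* These proofs use only databases with at most $t+h$ rows, so they also give a bound in the form of (1). Suppose some row satisfies all of $\mathcal L_2$, and suppose $h\le\delta m$ and $\epsilon\le1/2$. Let an $\epsilon$-differentially private algorithm be $\delta$-useful with probability $1-\eta$ on databases of exactly $m$ rows. Padding with that row gives a $2\epsilon$-differentially private algorithm with loss $((1-\delta)m,\eta)$ on databases of at most $m$ rows. Hence $2\epsilon(1-\delta)m$ is at least the left side of Theorem 2.

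## 5 Differentially Private ILP Algorithm

We first describe a non-private rule for selecting a theory. We then make it private and choose its parameters.

### 5.1 A Non-Private Algorithm

For $C\in\mathcal V$, let $D[C]$ consist of the rows $x\in D$ with $V(x)\subseteq C$. Let $\ell_D(C)=\|D\|-\|D[C]\|$. Call $C$ *supported* if $V(D[C])=C$. A supported set $C$ is $\ell_D(C)$-correct for $D$.

For any $C\in\mathcal V$, the set $B=V(D[C])$ satisfies $B\subseteq C$ and $D[B]=D[C]$. Hence
$$B\text{ is supported}\quad\text{and}\quad\ell_D(B)=\ell_D(C). \tag{6}$$

Fix $\beta>0$ and a *penalty* $\rho:\mathcal V\to[0,R]$, with $R>0$, that strictly increases under inclusion. The non-private rule minimizes
$$F_D(C)=\beta\,\ell_D(C)+\rho(C).$$

**Lemma 4.** *Every minimizer $C^*$ of $F_D$ is supported and has $\ell_D(C^*)\le R/\beta$.*

*Proof.* If $C^*$ were unsupported, then by (6) the set $V(D[C^*])$ would have a smaller value of $F_D$. Also, $\beta\ell_D(C^*)\le F_D(C^*)\le F_D(V(D))\le R$. ∎

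### 5.2 A Differentially Private Algorithm

We use the exponential mechanism [5], and the work lies in choosing its score. The score $\ell_D$ alone is not enough, since it does not discourage unsupported sets. We also charge each set for the amount by which its best subset improves on it:
$$\Delta_D(C)=F_D(C)-\min_{B\in\mathcal V,\ B\subseteq C}F_D(B).$$
Adding a row never increases this charge. That one-sidedness is what yields the leading constant in Theorem 1.

---

**Algorithm 1** Private Theory Selection

**Input:** database $D$; penalty $\rho$; parameters $\alpha,\beta>0$ and $\mu\ge0$
**Output:** a member of $\mathcal V$

1. **for** each $C\in\mathcal V$ **do**
2. &emsp; $\chi_D(C)=0$ if $C$ is supported, and $\chi_D(C)=1$ otherwise
3. &emsp; $w_D(C)=\exp\big(-\alpha\,\ell_D(C)-\Delta_D(C)-\mu\,\chi_D(C)\big)$
4. **end for**
5. **return** $C$ with probability proportional to $w_D(C)$

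---

**Theorem 3.** *Algorithm 1 is $(\alpha+\beta+\mu)$-differentially private.*

*Proof.* Add a row $x$ to $D$, and fix $C$.

Suppose $V(x)\not\subseteq C$. Then $\ell_D(B)$ increases by one for every $B\subseteq C$. So $\Delta_D(C)$ is unchanged, as is $\chi_D(C)$, and $w_D(C)$ is multiplied by $e^{-\alpha}$.

Suppose $V(x)\subseteq C$. Then $\ell_D(C)$ and $F_D(C)$ are unchanged. The minimum in the definition of $\Delta_D(C)$ increases by an amount in $[0,\beta]$, and $\chi_D(C)$ does not increase. So $w_D(C)$ is multiplied by a factor in $[1,e^{\beta+\mu}]$.

Thus every weight, and hence also the sum of the weights, is multiplied by a factor in $[e^{-\alpha},e^{\beta+\mu}]$. Each output probability changes by a factor of at most $e^{\alpha+\beta+\mu}$ in either direction. ∎

**Theorem 4.** *Let $G=\ln(2|\mathcal V|/\eta)$, and suppose that for every $B\in\mathcal V$,*
$$\sum_{C\in\mathcal V,\ C\supsetneq B}e^{\rho(B)-\rho(C)}\le e^{\mu}\,\frac\eta2 . \tag{7}$$
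*Then Algorithm 1 has loss $(R/\beta+G/\alpha,\ \eta)$. Consequently, for every $t>0$, loss $(t,\eta)$ is achieved with privacy parameter*
$$\epsilon=\mu+\frac{(\sqrt R+\sqrt G)^2}{t}. \tag{8}$$

*Proof.* Let $C$ be unsupported, and let $B=V(D[C])\subsetneq C$. By (6), $F_D(C)-F_D(B)=\rho(C)-\rho(B)$. The minimum of $F_D$ over subsets of $C$ is at most its minimum over subsets of $B$. Therefore $\Delta_D(C)\ge\Delta_D(B)+\rho(C)-\rho(B)$, and
$$w_D(C)\le e^{-\mu}\,e^{\rho(B)-\rho(C)}\,w_D(B).$$
Group the unsupported sets according to $B$ and apply (7). Their total weight is at most $\eta/2$ times the total weight of the supported sets. So the output is unsupported with probability at most $\eta/2$.

A minimizer $C^*$ of $F_D$ has $\Delta_D(C^*)=0$, so Lemma 4 gives $w_D(C^*)\ge e^{-\alpha R/\beta}$. The sets with $\ell_D(C)>R/\beta+G/\alpha$ have total weight at most
$$|\mathcal V|\,e^{-\alpha R/\beta-G}\le\frac\eta2\,w_D(C^*).$$
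So one of them is returned with probability at most $\eta/2$. This proves the bound on the loss.

For (8), take $\alpha=\sqrt G(\sqrt R+\sqrt G)/t$ and $\beta=\sqrt R(\sqrt R+\sqrt G)/t$, and apply Theorem 3. ∎

### 5.3 Choosing the Penalty

*Proof of the upper bounds in Theorem 1.* First consider any language with $N$ formulas. Let $\rho(C)=\lambda|C|$ with $\lambda>0$, and let $R=\lambda N$. Then $G\le N\ln2+\ln(2/\eta)$, and the sum in (7) is at most
$$(1+e^{-\lambda})^N-1\le\exp(Ne^{-\lambda})-1 .$$

Take $\lambda=\ln(4N/\eta)$ and $\mu=0$. Condition (7) holds because $e^{\eta/4}-1\le\eta/2$. We have $G\le R$, and $G/R\to0$ as $N\to\infty$, uniformly in $\eta$. By (8), loss $(t,\eta)$ is achieved with
$$\epsilon t\le4N\ln\frac{4N}\eta\qquad\text{and, as }N\to\infty,\qquad\epsilon t\le(1+o(1))\,N\ln\frac N\eta . \tag{9}$$
With $N=n$, this proves all three upper bounds when $t\ge n$.

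When $1\le t<n$, we have $u=t$. Take $\lambda=\ln(2t)$ and $\mu=n/(2t)+\ln(2/\eta)$. Then (7) holds again, and (8) reads
$$\epsilon t=\frac n2+t\ln\frac2\eta+\Big(\sqrt{n\ln(2t)}+\sqrt G\Big)^2 .$$
This is $O(n\ln(2t)+t\ln(1/\eta))$, which proves (a). For fixed $\eta$ and $t\to\infty$, it is $(1+o(1))\,n\ln t$, which proves (b). ∎

*Proof of the upper bound in Theorem 2.* For $B\in\mathcal V$, let $z(B)$ be the sum of $(2/\eta)^j$ over all chains $B=C_0\subsetneq\dots\subsetneq C_j$ in $\mathcal V$, with $j\ge0$. Separating the first step gives
$$z(B)=1+\frac2\eta\sum_{C\supsetneq B}z(C).$$
Hence $\rho(B)=\ln\big(z(\emptyset)/z(B)\big)$ strictly increases, takes values in $[0,\ln z(\emptyset)]$, and satisfies (7) with $\mu=0$.

Every chain lies in a maximal chain. Therefore
$$z(\emptyset)\le Z(1+2/\eta)^h\qquad\text{and}\qquad|\mathcal V|\le(h+1)Z\le2^hZ .$$
So both $R=\ln z(\emptyset)$ and $G$ are at most $\ln Z+h\ln(4/\eta)$, and (8) finishes the proof. ∎

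## 6 Examples

Throughout this section, $\epsilon\le1$ and $\eta\le1/4$.

### 6.1 Clausal and Parity Languages

Call formulas $g_1,\dots,g_d$ *independent* if there are rows $x_1,\dots,x_d$ such that $g_j$ is false in $x_i$ exactly when $i=j$.

**Theorem 5.** *If a language has $N$ formulas, of which $d$ are independent, then as $d\to\infty$,*
$$(1-o(1))\,d\ln\frac d\eta\ \le\ \epsilon t^*\ \le\ (1+o(1))\,N\ln\frac N\eta .$$

*Proof.* The upper bound is (9). For the lower bound, intersect the output with $\{g_1,\dots,g_d\}$ and follow the proof of Lemma 1 with $s=1$, using the rows $x_i$. No padding is needed, since Definition 5 applies to databases of every size.

Take $r=\lceil d/\ln d\rceil$, $k=d-r+1$ and $c=\lfloor t^*/(k-r)\rfloor+1$. Then $K=r$ and $t^*<(k-r+1)c$, so (3) and (4) hold. They give
$$\frac{\epsilon t^*}{k-r}+1\ \ge\ \epsilon c\ \ge\ \ln\frac{r^2(1-\eta)}{k\eta}=(1-o(1))\ln\frac d\eta .$$
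Finally, $k-r=(1-o(1))d$. ∎

**All propositional clauses.** Over $n$ atoms, the $2^n$ clauses that mention every atom exactly once are independent. Their truth values in a database determine those of all other clauses. So we may take $d=N=2^n$, and $\epsilon t^*=(1+o(1))\,2^n\ln(2^n/\eta)$.

**Definite clauses.** Allow at most $b$ atoms in the body, with $b$ fixed, so that $N=O(n^{b+1})$. Split the atoms into two halves. Consider the clauses with $b$ body atoms from the first half and a head from the second. To each, associate the row whose true atoms are its body and all of the second half except its head. These rows show that the clauses are independent. Hence $\epsilon t^*=\Theta(n^{b+1}\ln(n/\eta))$.

**First-order definite clauses.** The same bound holds for clauses with at most $b$ body literals, without function symbols or constants, over $n$ predicates of bounded arity. There are $O(n^{b+1})$ such clauses up to renaming of variables, and one-element interpretations reproduce the independent family above.

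**Parity constraints.** Let the rows be the vectors $x\in\mathbb F_2^n$, and let the formulas be the equations $\langle a,x\rangle=0$. Theorem 5 leaves an exponential gap here, but counting chains settles the question. The family $\mathcal V$ is isomorphic to the lattice of subspaces, so $h=n$, $Z\le2^{n^2}$, and $Z_k/Z_{k-1}=2^{n-k+1}-1$. Lemma 3 with $k=\lceil n/2\rceil$ gives $\epsilon t^*=\Omega(n^2)$. Together with Theorem 2, this yields $\epsilon t^*=\Theta(n^2+n\ln(1/\eta))$.

### 6.2 Both Bounds in Theorem 2 Are Attained

**Theorem 6.** *For every sufficiently large integer $p$, there are two languages, both with $h=p^2$ and $\ln Z=\Theta(h\ln h)$, such that*
$$\epsilon t^*=\Theta\big(\ln Z+h\ln(1/\eta)\big)$$
*for the first, and*
$$\epsilon t^*=\Theta\left(\frac{\ln Z}{1+\ln h}+h\ln(1/\eta)\right)$$
*for the second.*

*Proof.* The first is the conjunctive language on $h$ atoms. It has $Z=h!$, and Theorem 5 applies with $d=N=h$.

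The second has atoms $a_{j,i}$ and rows $x_{j,i}$ for $1\le j,i\le p$. Call $j$ the *level*, and let $U_j$ be the set of atoms of level less than $j$. Define $V(x_{j,i})=U_j\cup\{a_{j,i}\}$. The members of $\mathcal V$ are the sets $U_j\cup A$, where $A$ is a set of atoms of level $j$. So $h=p^2$ and $Z=(p!)^p$. By Theorem 2, it suffices to disregard $O(p^2\ln(1/\eta)/\epsilon)$ rows.

Let $\nu_{j,i}$ be the number of copies of $x_{j,i}$ in the database, and let $\nu_j=\sum_i\nu_{j,i}$. Put $\epsilon_0=\epsilon/3$ and $\theta=(p/\epsilon_0)\ln(4/\eta)$. The algorithm has three steps.

1. Add Laplace noise of scale $1/\epsilon_0$ to each $\nu_j$. Let $j$ be the highest level whose noisy count is at least $2\theta$. If there is none, return $\emptyset$.
2. Choose $i$ with probability proportional to $\exp(\epsilon_0\nu_{j,i})$.
3. Run the algorithm of (9), with parameters $\epsilon_0$ and $\eta/4$, on the rows and atoms of level $j$. If it outputs $A$, return $U_j\cup A\cup\{a_{j,i}\}$.

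Each step is $\epsilon_0$-differentially private. For Step 2, this holds because adding a row multiplies every weight by a factor in $[1,e^{\epsilon_0}]$.

Except with probability $p(\eta/4)^p\le\eta/4$, all noise values have magnitude at most $\theta$. In that case the selected level has $\nu_j\ge\theta$, and the levels above it hold at most $3p\theta$ rows. If no level is selected, the whole database has at most $3p\theta$ rows.

When $\nu_j\ge\theta$, the inequality of arithmetic and geometric means shows that Step 2 selects an index with $\nu_{j,i}=0$ with probability at most
$$\frac{p}{\sum_{i'}\exp(\epsilon_0\nu_{j,i'})}\le e^{-\epsilon_0\nu_j/p}\le\frac\eta4 .$$
Step 3 fails with probability at most $\eta/4$.

Suppose a level is selected and no step fails. Let $D'$ consist of all rows below level $j$, together with the rows of level $j$ whose atom lies in $A\cup\{a_{j,i}\}$. Since $D'$ contains $x_{j,i}$ and $A$ is supported, the output equals $V(D')$. The number of rows outside $D'$ is at most
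$$3p\theta+\frac{4p}{\epsilon_0}\ln\frac{16p}{\eta}=O\!\left(\frac{p^2\ln(1/\eta)}{\epsilon}\right).\qquad∎$$

## 7 Related Work

The problem and its utility model are due to Zeng, Lantz, Naughton and Page [1]. Their proof adapts one for frequent itemset mining [6], and is a packing argument of the kind developed in [7, 8]. Our lower bounds rest on the same inequality (2). Deleting the few rows that support an item, so that releasing the item becomes an error, is also a known idea, used for private set union by Dick, Joseph and Raman [9] among others. Lemmas 1 and 2 combine these two ideas. We have not seen the chain count of Lemma 3 elsewhere.

A line of work measures the accuracy of a private algorithm by deletions from its input. Fang, Dong and Yi [10] treat monotone real-valued functions, and Linder, Raskhodnikova, Smith and Steinke [11] treat arbitrary real-valued functions. For a finite range $\mathcal Y$, they use $O(\epsilon^{-1}\ln(|\mathcal Y|/\eta))$ deletions and return a number lying between values of the function on large subsets. Afzali, Ashtiani and Smith [12] extend this to vectors, with an output in the convex hull of such values. Usefulness in ILP asks for a value that is actually attained, and Theorem 2 shows that this can cost much more than the logarithm of the size of the range.

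Algorithm 1 is an instance of the exponential mechanism of McSherry and Talwar [5]. Controlling the sensitivity of a score by an inner optimization is familiar from [10] and from Lipschitz extensions [13]. What we add is the score $\Delta_D$ and the penalties of Section 5.3.

Closure operators have also been studied under approximate differential privacy. Kaplan, Mansour, Moran, Stemmer and Tur [14] efficiently release a subspace of the span of $d$-dimensional data that misses $O(d^2\epsilon^{-1}\ln(d/\gamma))$ points. Wang and Ye [15] release infinite subsets of a closure for language generation. Both require containment in the closure of the data, rather than equality with the closure of a subset. Erdmann [16] counts maximal chains in the lattice of a relation for a different, non-differential notion of privacy.

Finally, related tasks are cheaper than ours. For constant accuracy and confidence, conjunctions can be privately PAC learned from $O(n/\epsilon)$ examples [17]. The counts of all $n$ atoms can be released with maximum error $O(n/\epsilon)$ [18]. By Theorem 5, a valid and complete conjunction requires disregarding $(1-o(1))\,n\ln n/\epsilon$ rows.

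## 8 Conclusion

We have determined the optimal privacy parameter for ILP with conjunctions, including its leading constant. For every finite language, we have bounded the number of rows that must be disregarded from both sides in terms of chains of theories. The two bounds differ by a factor of $O(1+\ln h)$, and they agree up to a constant whenever $\eta\le Z^{-1/h}$.

Two questions remain open. By Theorem 6, the orders of magnitude of $h$ and $\ln Z$ do not determine the loss up to a constant factor, so a constant-factor characterization needs a finer parameter. Also, Algorithm 1 enumerates all theories, and we do not know whether the optimum in Theorem 1 can be reached in time polynomial in $n$ and $m$.
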